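# A short proof of strong convergence of the two-tower model

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-tower model predicts a rating by the inner product of two neural embeddings. Anonymous (n.d.) stated that, with $n$ ratings, its squared error is at most a multiple of $n^{-2\beta/(2\beta+d)}(\log n)^2$, where $\beta$ is the smoothness of the true embeddings and $d$ is the intrinsic dimension of the features. We give a short, self-contained proof. The main step truncates the input to a fixed number of digits in a large base, after which two layers evaluate all the required monomials exactly. This removes the approximate multiplication networks of earlier proofs. The statistical part is a Chernoff bound over a finite set. We recover the stated rate and leading constant, with a smaller order of depth and a smaller failure probability. Two boundary cases of the printed statement are false, and we give a counterexample to each.

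**Keywords:** Minkowski dimension, Neural network approximation, Polarization, Recommender system, Two-tower model

## 1 Introduction

A recommender system has to predict ratings for user–item pairs that it has never observed. The two-tower model (Yi et al., 2019) passes the user's features through one neural network and the item's features through another, and returns the inner product of the outputs. Theorem 2 of Anonymous (n.d.), called the *source theorem* below, says that the convergence rate of this model is governed by the intrinsic dimension of the features. Essentially the same statement appears in Jaiswal (2024).

As described in its main text, the source paper builds on the approximation theory of Nakada and Imaizumi (2020), bounds a bracketing entropy through three lemmas, and then applies empirical process theory. Much of the work lies in the approximation step. Yarotsky (2017) and Petersen and Voigtlaender (2018) approximate squares by sawtooth functions, products by squares, and monomials by repeated products, tracking the error at each stage. Voigtlaender and Petersen (2019) extend this to $L^p(\mu)$ for arbitrary finite $\mu$. To reach the intrinsic dimension, Nakada and Imaizumi (2020) also split a cover of the support into separated families and take a maximum of sums of trapezoidal approximants. Nagler and Langer (2026) obtain sharper results for fully connected networks by combining monomial networks with memorization and median smoothing. Nagler (2026) simplifies several of these components on the full cube, but still needs approximate products and smoothing.

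This paper proves the source theorem without any of these components. The observation is that a monomial in truncated inputs is a combination of boundedly many products of digits. By polarization, a product of digits is a combination of powers of small integers, and one ReLU layer tabulates such powers exactly. One further neuron per grid cube then selects the correct Taylor polynomial. For ReLU networks, the construction has no error to propagate between layers. No theorem on network approximation or empirical processes is invoked.

We have not found this exact evaluation step in the works above. The other ingredients are known. Digit extraction goes back at least to Bartlett et al. (1998), and arithmetic on blocks of digits is familiar from threshold circuits (Siu et al., 1993). Staircases that are exact off a thin set are used by Lu et al. (2021). Shifting the grid to suit the measure follows Voigtlaender and Petersen (2019), and our selecting neuron is a one-sided form of the cutoff of Petersen and Voigtlaender (2018). The passage from ReLU to sigmoid follows Langer (2021) and Zhang et al. (2024). The parameter count is standard (Schmidt-Hieber, 2020), as is the union bound for penalized least squares (Barron, 1991).

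Section 1.1 fixes notation and Section 2 describes the estimator. Section 3 states the results and compares them with the source theorem. Section 4 gives the two counterexamples, and Section 5 concludes. The proofs for Section 3 are in the supplement after the references.

### 1.1 Notations and definitions

Write $t_+=\max\{t,0\}$ for the ReLU and $\varsigma(t)=1/(1+e^{-t})$ for the sigmoid. A network of depth $L$ consists of $L$ affine maps, with one of these two activations applied coordinatewise between consecutive maps. Its parameters are the entries of the matrices and bias vectors. As in Nakada and Imaizumi (2020), the output is not activated, since otherwise no prediction could be negative.

Let $\mathcal N(h,S)$ be the least number of sup-norm balls of radius $h$ that cover $S$. The Hölder ball $\mathcal H(\beta,[0,1]^D,M)$ consists of the $f\in C^{\lfloor\beta\rfloor}([0,1]^D)$ with

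$$
\max_{|\alpha|<\beta}\sup_x|\partial^\alpha f(x)|+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne z}\frac{|\partial^\alpha f(x)-\partial^\alpha f(z)|}{\|x-z\|_\infty^{\beta-\lfloor\beta\rfloor}}\le M .
$$

Such an $f$ satisfies $|f|\le M$. Its derivatives up to order $\lfloor\beta\rfloor$ are bounded by $3M$ (for integer $\beta$, use the mean value theorem at the top order). Its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $z$ has error at most $C\|x-z\|_\infty^\beta$ at $x$.

Constants, and the threshold in "for all large $n$", depend only on the fixed numerical parameters of the problem. They do not otherwise depend on the true functions or on the distribution of the data.

## 2 Two-tower model

Let $\mathcal F_D(W,L,B,M)$ be the set of networks $[0,1]^D\to[-2M,2M]^p$ of depth at most $L$ that have at most $W$ nonzero parameters, each of absolute value at most $B$. For $\Phi=(W,L,B,M,\tilde W,\tilde L,\tilde B)$, the two-tower class is

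$$
\mathcal R^\Phi=\big\{(x,\tilde x)\mapsto\langle \boldsymbol f(x),\tilde{\boldsymbol f}(\tilde x)\rangle:\ \boldsymbol f\in\mathcal F_{D_u}(W,L,B,M),\ \tilde{\boldsymbol f}\in\mathcal F_{D_i}(\tilde W,\tilde L,\tilde B,M)\big\}.
$$

Put $L_{ui}=\max\{L,\tilde L\}$. Number the observed user–item pairs from $1$ to $n=|\Omega|$. Let $X_j=(x_j,\tilde x_j)$ be the features of pair $j$ and $Y_j$ its rating. For $\lambda\ge0$, the estimator is any

$$
\hat R\in\arg\min_{R\in\mathcal R^\Phi}\ \frac1n\sum_{j=1}^n\big(Y_j-R(X_j)\big)^2+\lambda J(R), \tag{1}
$$

where $J(R)$ is the sum of the squared parameters of both towers. We use only that $J\ge0$.

## 3 Statistical guarantees

The ratings follow the model

$$
Y_j=R^*(X_j)+\epsilon_j,\qquad R^*(x,\tilde x)=\langle\boldsymbol f^*(x),\tilde{\boldsymbol f}^*(\tilde x)\rangle, \tag{2}
$$

where the $p$ coordinates of $\boldsymbol f^*$ lie in $\mathcal H(\beta,[0,1]^{D_u},M)$ and those of $\tilde{\boldsymbol f}^*$ lie in $\mathcal H(\beta,[0,1]^{D_i},M)$. The law of $X_j$ is $\mu_{ui}$, with marginals $\mu_u$ and $\mu_i$; it need not be their product. We write $\|\cdot\|$ for the norm of $L^2(\mu_{ui})$. Let $d=\max\{d_u,d_i\}>0$, where $d_u$ and $d_i$ bound the two intrinsic dimensions. The assumptions are as follows.

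**(A1)** The pairs $(X_j,Y_j)$ are i.i.d., and the noise is sub-Gaussian: $E[e^{t\epsilon_j}\mid X_j]\le e^{\tau^2t^2/2}$ for a fixed $\tau>0$ and all real $t$.

**(A2)** For $S=\mathrm{Supp}(\mu_u)$ and $S=\mathrm{Supp}(\mu_i)$, we have $\mathcal N(h,S)\le c_0h^{-d}$ for $0<h\le1$.

The source leaves the sampling of the features implicit, and (A1) is the usual random design. The source also bounds the sub-Gaussian noise by a number $B_e$, which we do not need.

Assumption (A2) holds whenever the upper Minkowski dimensions are less than $d$, which is the hypothesis of Nakada and Imaizumi (2020). It also holds in the usual cases of equality, such as compact smooth $d$-manifolds. The source allows every case of equality, but Example 1 shows that its conclusion can then fail for every estimator.

### 3.1 Approximation error

Put $L_0=2\lceil\beta/d\rceil+5$ for ReLU networks and $L_0=4\lceil\beta/d\rceil+9$ for sigmoid networks.

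**Theorem 1.** *Under (A2), there are constants $C_0,s_0\ge1$ with the following property. If $m\ge2$ is an integer, $L,\tilde L\ge L_0$, $W,\tilde W\ge C_0m$ and $B,\tilde B\ge m^{s_0}$, then some $R_0\in\mathcal R^\Phi$ satisfies*

$$
\|R_0-R^*\|\le C_0m^{-\beta/d}.
$$

Theorem 1 takes the place of the uniform approximation theorem in the source. Least squares needs only a mean-square bound, so a set of small measure can be ignored. The depth $L_0$ involves neither the ambient dimension nor a factor $\log\beta$. Both occur in the depth bound of Nakada and Imaizumi (2020).

### 3.2 Strong convergence

Call a finite set $\mathcal G\subset\mathcal R^\Phi$ a *net* if every member of $\mathcal R^\Phi$ is uniformly within $n^{-2}$ of a member of $\mathcal G$.

**Lemma 1.** *Fix $L,\tilde L$ and an integer $s_1\ge1$, and suppose $1\le W,\tilde W,B,\tilde B\le n^{s_1}$. For all large $n$, there is a net with*

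$$
\log|\mathcal G|\le 8s_1L_{ui}(W+\tilde W)\log n .
$$

A net at this single scale is all that the next lemma requires. Put $\bar M=5pM^2$ and $\gamma=1/(4\tau^2+2\bar M^2)$.

**Lemma 2.** *Assume (A1). Fix a net $\mathcal G$, a function $R_0\in\mathcal R^\Phi$ and $t>0$. With probability at least $1-(|\mathcal G|+1)e^{-\gamma nt}-2ne^{-n^2/(2\tau^2)}$,*

$$
\|\hat R-R^*\|^2\le12\|R_0-R^*\|^2+4\lambda J(R_0)+8t+\frac{10\bar M+8}{n}.
$$

To state the main result, put

$$
N=n^{d/(2\beta+d)},\qquad r_n=\frac{N(\log n)^2}{n}=n^{-2\beta/(2\beta+d)}(\log n)^2 .
$$

**Theorem 2.** *Assume (A1) and (A2). Fix $L,\tilde L\ge L_0$, an integer $s_1\ge s_0$ and $\kappa>0$. Put $K=\max\{1,512s_1\kappa/\gamma\}$, and let*

$$
2C_0N\le W,\tilde W\le\kappa N\log n,\qquad n^{s_0}\le B,\tilde B\le n^{s_1}.
$$

*For all large $n$, the class $\mathcal R^\Phi$ contains an $R_0$ with $\|R_0-R^*\|^2\le r_n/30$. If some such $R_0$ satisfies $4\lambda J(R_0)\le L_{ui}n^{-2\beta/(2\beta+d)}\log n$, then*

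$$
P\big(\|\hat R-R^*\|^2\le KL_{ui}r_n\big)\ge1-3\exp\big(-\gamma N(\log n)^2/32\big). \tag{3}
$$

*In particular, let $\kappa\le\gamma/(512s_1)$, and let $C_1$ be any constant or any sequence that is $o(\log n)$. Then for all large $n$,*

$$
P\Big(\|\hat R-R^*\|^2\le L_{ui}\,n^{-\frac{2\beta}{2\beta+d}}(\log n)^2\Big)\ge1-24\exp\Big(-C_1n^{\frac d{2\beta+d}}\log n\Big). \tag{4}
$$

Inequality (4) is the conclusion of the source theorem. The remaining conditions compare as follows.

*Architecture.* The source prescribes $W,\tilde W=O(N\log n)$, $B=O(n^{2\beta s/(2\beta+d_u)})$ and $\tilde B=O(n^{2\beta s/(2\beta+d_i)})$, with $s$ and the constants unspecified. These orders must refer to a suitable choice, since upper bounds alone would allow the zero network. Theorem 2 supplies such a choice, and (3) covers every other constant in front of $N\log n$. Our depth is $O(1+\beta/d)$ with an absolute constant. This is within the source's order $\beta\log_2\beta/d_u$, and likewise for $d_i$. For small $\beta$, where that expression can be below one, we read it as $(1+\beta/d_u)\log_2(2+\beta)$, as in Petersen and Voigtlaender (2018).

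*Penalty.* The condition on $\lambda$ is the source's. Its main text does not define $R_0$, so we allow every approximant of the stated accuracy, including uniform ones.

*Tail constant.* The source takes $C_1=6\max\{50p^2M^4+4\sigma^2,1\}(25p^2M^4+B_e^2)/13$, where $\sigma^2$ is the noise variance. For a fixed bounded noise distribution, (4) holds with exactly this value. The source also lets $B_e$ grow like $n^c$. Its formula would then make the guarantee improve as the noise bound worsens, and Example 2 shows that this is false. The reciprocal of $C_1$ was presumably intended, and with the reciprocal (4) holds however fast $B_e$ grows.

## 4 Boundary examples

These examples concern the two cases of the printed statement that Theorem 2 leaves out. They are not used in its proof.

**Example 1 (dimension at most $d$ without (A2)).** Take $\beta=3/2$, $d=p=1$, $D_u=2$, a constant item feature and $\tilde f^*=1$. Let the noise have density $\cos^2(\pi t/2)$ on $[-1,1]$.

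For each $k\ge k_0$, with $k_0$ large, let $S_k$ be the square grid with lower left corner $(1/k,0)$, spacing $4^{-k}$ and $k^32^k$ points per side. Let $\mu_u$ spread mass $k^{-2}$ evenly over $S_k$ and put the remaining mass at the origin. We have

$$
\mathcal N(h,S_k)\le2+2k^6\min\{4^k,4^{-k}h^{-2}\},
$$

and the grids with $k>1/h$ lie within $2h$ of the origin. So the support has covering number $O(h^{-1}\log^6(1/h))$, and its upper Minkowski dimension is at most $1$.

Choose a smooth $\psi$ supported in $(-1/2,1/2)^2$ with $\psi(0)=1$. For independent uniform signs $\omega_z$, put

$$
f^*(x)=\sum_k\sum_{z\in S_k}\omega_z\,8^{-k}\psi\big(4^k(x-z)\big).
$$

The bumps have disjoint supports and $8^{-k}=(4^{-k})^\beta$, so all these functions lie in one Hölder ball.

Let $n_k=64^k|S_k|=k^6256^k$. The square root of the noise density is Lipschitz with compact support. Hence flipping one sign in $S_k$ changes the law of $n_k$ observations by a squared Hellinger distance $O(n_kk^{-2}|S_k|^{-1}64^{-k})=O(k^{-2})$. For large $k$, any estimator therefore has the wrong sign at each $z\in S_k$ with probability at least $1/3$. With probability at least $1/9$, it is then wrong on at least a quarter of $S_k$, and its squared error is at least $k^{-2}64^{-k}/4$.

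By the reverse Fatou lemma, for one fixed choice of signs this happens with probability at least $1/10$ for infinitely many $k$. But $r_{n_k}=O(k^{-5/2}64^{-k})$, so (4) fails.

**Example 2 (growing $C_1$).** Take $\lambda=0$ and an architecture from Theorem 2 with $K=1$. Let $P_a$ be the law under which $R^*\equiv a$ and the noise is standard normal. Fix $c>0$, and let $\mathcal E$ be the event that $\|\hat R\|^2>L_{ui}r_n$ and all $|Y_j|\le n^c$.

For $a=3(L_{ui}r_n)^{1/2}$ and large $n$, inequality (3) and the normal tail bound give $P_a(\mathcal E)\ge1/2$. By Cauchy–Schwarz, $P_a(\mathcal E)^2\le e^{na^2}P_0(\mathcal E)$. Thus

$$
P_0(\mathcal E)\ge\tfrac14\exp\big(-9L_{ui}N(\log n)^2\big).
$$

Now keep $R^*=0$ and condition each noise variable on $[-n^c,n^c]$. This preserves (A1), gives $B_e=n^c$, and can only increase the probability of $\mathcal E$. So (4) fails when $C_1$ is of order $B_e^2$.

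## 5 Summary

The convergence rate of the two-tower model follows from one explicit network, a parameter count and a Chernoff bound. The simplification comes from rounding the input first, so that the subsequent ReLU arithmetic is exact. The same construction shows that depth $O(1+\beta/d)$ suffices, whatever the ambient dimensions.

## References

Anonymous (n.d.). On strong convergence of the two-tower model for recommender system. Manuscript under double-blind review.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer.

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8):2159–2173.

Jaiswal, A. K. (2024). Towards a theoretical understanding of two tower recommendation models. arXiv:2403.00802.

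Langer, S. (2021). Approximating smooth functions by deep neural networks with sigmoid activation function. *Journal of Multivariate Analysis*, 182. arXiv:2010.04596.

Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53(5):5465–5506.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21(174):1–38.

Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330.

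Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48(4):1875–1897.

Siu, K.-Y., Bruck, J., Kailath, T., and Hofmeister, T. (1993). Depth efficient neural networks for division and related problems. *IEEE Transactions on Information Theory*, 39(3):946–956.

Voigtlaender, F. and Petersen, P. (2019). Approximation in $L^p(\mu)$ with deep ReLU neural networks. arXiv:1904.04789.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.

Yi, X., Yang, J., Hong, L., Cheng, D. Z., Heldt, L., Kumthekar, A., Zhao, Z., Wei, L., and Chi, E. (2019). Sampling-bias-corrected neural modeling for large corpus item recommendations. In *Proceedings of the 13th ACM Conference on Recommender Systems*, pages 269–277.

Zhang, S., Lu, J., and Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25. arXiv:2307.06555.

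## Supplement: Proofs

### Proof of Theorem 1

Let $f\in\mathcal H(\beta,[0,1]^D,M)$ be one coordinate of one true tower. Let $\mu$ be the corresponding marginal and $S$ its support. We construct a network $\hat f$ of depth $L_0$, with $O(m)$ nonzero parameters of size $m^{O(1)}$, such that

$$
|\hat f|\le2M\ \text{ on }[0,1]^D,\qquad\|\hat f-f\|_{L^2(\mu)}\le Cm^{-\beta/d}. \tag{5}
$$

This suffices. Placing $p$ such networks side by side in each tower gives $R_0=\langle\boldsymbol f,\tilde{\boldsymbol f}\rangle$ with

$$
\|R_0-R^*\|\le\sum_{j=1}^p\Big(2M\|f_j-f_j^*\|_{L^2(\mu_u)}+M\|\tilde f_j-\tilde f_j^*\|_{L^2(\mu_i)}\Big)\le3pMCm^{-\beta/d}.
$$

We treat the ReLU first. Put

$$
q=\lceil\beta/d\rceil,\qquad h=m^{-1/d},\qquad\eta=m^{-q}\le h^\beta,\qquad\delta=h\eta^3 .
$$

**Step 1: shift the input.** For $\theta\in[0,1]$, let $y=x+(\theta,\dots,\theta)\in[0,2]^D$. Call $x\in S$ *good* if every coordinate of $y$ is at distance at least $\delta$ from $h\mathbb Z\cup\eta\mathbb Z$. This union has at most $10/(h\eta)$ points in $[-1,3]$. For uniform $\theta$, a fixed $x\in S$ therefore fails to be good with probability at most $20D\delta/(h\eta)$. By Fubini's theorem, we can fix $\theta$ so that

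$$
\mu(x\text{ is not good})\le20D\eta^2. \tag{6}
$$

In Steps 2 and 3, $x$ is good.

**Step 2: extract $q$ digits.** For each coordinate $y_l$, define

$$
v_0=y_l,\qquad a_j=\lfloor mv_{j-1}\rfloor,\qquad v_j=mv_{j-1}-a_j\qquad(1\le j\le q).
$$

The truncation $\bar y_l=\sum_{j=1}^q a_jm^{-j}$ satisfies $y_l-\bar y_l=\eta v_q\in[0,\eta)$.

The number $mv_{j-1}\in[0,2m]$ differs from $m^jy_l$ by an integer. Since $m^{-j}\mathbb Z\subset\eta\mathbb Z$, it is at distance at least $\delta$ from $\mathbb Z$. For every such number $t$,

$$
\lfloor t\rfloor=\frac1\delta\sum_{r=1}^{2m}\big[(t-r+\delta)_+-(t-r)_+\big]. \tag{7}
$$

So $4m$ ReLU neurons compute each digit exactly.

**Step 3: evaluate the monomials.** Let $1\le k\le\lfloor\beta\rfloor$. A monomial $\bar y^\alpha$ of degree $k$ expands into $q^k$ products $z_1\cdots z_k$ of digits, with coefficients in $(0,1]$. Inclusion–exclusion gives the polarization identity

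$$
z_1\cdots z_k=\frac1{k!}\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\Big(\sum_{i\in I}z_i\Big)^k .
$$

Each inner sum is an integer $t\in[0,2km]$. At these integers, $t^k$ equals its piecewise linear interpolant:

$$
t^k=t_++\sum_{r=1}^{2km-1}\big[(r+1)^k-2r^k+(r-1)^k\big](t-r)_+ . \tag{8}
$$

The number of monomials, products and subsets does not depend on $m$. Thus all the monomials $\bar y^\alpha$ are exact linear combinations of one layer of $O(m)$ neurons, each fed by at most $\lfloor\beta\rfloor$ digits.

**Step 4: select a Taylor polynomial.** Consider the closed cubes $Q=\prod_l[c_l,c_l+h]$ of the grid $h\mathbb Z^D$ that meet the shifted support $S+(\theta,\dots,\theta)$. By (A2), there are at most $4^Dc_0m$ of them. Regard $f$ as a function of $y$, and let $P_Q$ be its Taylor polynomial of degree $\lfloor\beta\rfloor$ at a point of the shifted support in $Q$. The coefficients of $P_Q$ are bounded by a constant, and hence so are $P_Q$ and its gradient on $[0,2]^D$.

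Choose a constant $\Lambda\ge M+\max_Q\sup_{[0,2]^D}|P_Q|$, and define

$$
\mathrm{dist}(y,Q)=\sum_{l=1}^D\big[(c_l-y_l)_++(y_l-c_l-h)_+\big],
$$

$$
g=\sum_Q\Big(M+P_Q(\bar y)-\frac\Lambda\delta\,\mathrm{dist}(y,Q)\Big)_+,\qquad\hat f=M-(2M-g)_+ .
$$

Here $P_Q(\bar y)$ is computed as an affine function of the outputs of Step 3. Whatever values those outputs take, $g\ge0$. So $|\hat f|\le M$ for every input, good or not.

For good $x$, the point $y$ lies in one cube $Q$ and is at distance at least $\delta$ from all the others. Only the term of $Q$ in $g$ can be nonzero, so $\hat f(x)$ is $P_Q(\bar y)$ clipped to $[-M,M]$. Since $|f|\le M$,

$$
|\hat f(x)-f(x)|\le|P_Q(\bar y)-P_Q(y)|+|P_Q(y)-f(x)|\le C(\eta+h^\beta).
$$

Together with (6) and $\eta\le h^\beta=m^{-\beta/d}$, this proves (5).

**Step 5: count.** The layers are as follows.

| Layer | Contents |
|---|---|
| $2j-1$, for $1\le j\le q$ | the neurons in (7), for each coordinate |
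| $2j$, for $1\le j\le q$ | $a_j$ and $v_j$, for each coordinate |
| $2q+1$ | the neurons in (8) |
| $2q+2$ | the monomials, and the $2D$ distance terms of each cube |
| $2q+3$ | the terms of $g$ |
| $2q+4$ | $(2M-g)_+$ |
| $2q+5$ | the output $\hat f$ |

The $O(1)$ values $y_l$, $a_j$ and $v_j$ are copied forward as needed. On good inputs, these values and the monomials are nonnegative, so the ReLU leaves them unchanged.

There are $O(m)$ neurons. A bounded number of them have $O(m)$ inputs, and the rest have $O(1)$ inputs. Hence there are $O(m)$ nonzero parameters, and the displayed formulas show that each has size $m^{O(1)}$. This completes the proof for the ReLU.

**The sigmoid case.** For $0<\zeta\le1$, put $u=(4\varsigma(\zeta t)-2)/\zeta$ and $v=\varsigma(t/\zeta)$, and let

$$
\rho(t)=\frac{\varsigma(1+\zeta u+\zeta v)-\varsigma(1+\zeta u)-\varsigma(1+\zeta v)+\varsigma(1)}{\zeta^2\varsigma''(1)} .
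$$

We have $|u|\le|t|$, $|u-t|\le C\zeta t^2$ and $|tv-t_+|\le|t|e^{-|t|/\zeta}\le\zeta$. The numerator equals $\zeta^2uv\int_0^1\!\int_0^1\varsigma''(1+\zeta ua+\zeta vb)\,da\,db$, and $\varsigma''$ is Lipschitz. Therefore

$$
|\rho(t)-t_+|\le C\zeta(1+t^2).
$$

Replace each ReLU neuron by $\rho$, which uses five sigmoid neurons in two layers. The depth becomes $4q+9$, and the number of nonzero parameters remains $O(m)$. Since the depth is fixed and $|\rho(t)|\le C(1+t^2)$, all arguments of $\rho$ are bounded by $m^{O(1)}$, uniformly in $\zeta$.

The largest discrepancy $e_l$ from layer $l$ of the ReLU network thus satisfies $e_0=0$ and $e_l\le m^{O(1)}(e_{l-1}+\zeta)$. Take $\zeta=m^{-s}$ with $s$ a large constant. Then the output changes by at most $M\eta$, and the parameters still have size $m^{O(1)}$. So (5) holds again. ∎

### Proof of Lemma 1

Put $V=n^{s_1}$ and $H=2V^2$, and take $n\ge\max\{D_u,D_i,p\}$. Consider the user tower. Deleting the hidden neurons that have no nonzero outgoing weight leaves at most $W\le V$ neurons in each hidden layer. Pad each hidden layer to width $V$ with zero parameters. A network of a given depth is now a vector of at most $T=2LV^2$ numbers in $[-V,V]$, at most $W$ of them nonzero.

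Both activations are 1-Lipschitz and bounded in absolute value by $\max\{1,|t|\}$. So the values in layer $l$ are bounded by $H^l$. If two parameter vectors differ by at most $\zeta$ in each entry, the largest difference $e_l$ between their values in layer $l$ satisfies $e_l\le He_{l-1}+\zeta H^l$. Hence $e_l\le lH^l\zeta$. With $\zeta=1/(4pMLH^Ln^2)$, the outputs differ by at most $1/(4pMn^2)$.

Cut $[-V,V]$ into $\lceil2V/\zeta\rceil$ intervals of length at most $\zeta$. Group the networks by their depth, the positions of their nonzero parameters, and the intervals containing those parameters. For large $n$, the number of groups is at most

$$
L\big(1+T\lceil2V/\zeta\rceil\big)^W\le V^{(2L+6)W}\le V^{8LW}.
$$

Choose one network from each nonempty group, and do the same for the item tower. All outputs are bounded by $2M$, so replacing both towers by their representatives changes the inner product by at most $2\cdot2pM/(4pMn^2)=n^{-2}$. The pairs of representatives form the required net. ∎

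### Proof of Lemma 2

For $R\in\mathcal R^\Phi$, put $g=R-R^*$, so that $|g|\le\bar M$. Define

$$
\xi_j=g(X_j)^2-2\epsilon_jg(X_j),\qquad\Delta(R)=\frac1n\sum_{j=1}^n\xi_j=\frac1n\sum_{j=1}^n\big[(Y_j-R(X_j))^2-\epsilon_j^2\big].
$$

By (A1) and $4\gamma\tau^2\le1$, we have $E[e^{\pm2\gamma\epsilon_jg(X_j)}\mid X_j]\le e^{\gamma g(X_j)^2/2}$. Also $\gamma g^2\le1/2$. Using $e^{-v}\le1-v/2$ and $e^v\le1+2v$ on $[0,1]$, we obtain

$$
Ee^{-\gamma\xi_j}\le Ee^{-\gamma g(X_j)^2/2}\le e^{-\gamma\|g\|^2/4},\qquad Ee^{\gamma\xi_j}\le Ee^{3\gamma g(X_j)^2/2}\le e^{3\gamma\|g\|^2}.
$$

By independence and Markov's inequality, each of the inequalities

$$
\|R-R^*\|^2\le4\Delta(R)+4t\quad(R\in\mathcal G),\qquad\Delta(R_0)\le3\|R_0-R^*\|^2+t \tag{9}
$$

fails with probability at most $e^{-\gamma nt}$. By (A1), the bound $\max_j|\epsilon_j|\le n$ fails with probability at most $2ne^{-n^2/(2\tau^2)}$. Suppose that none of these fails.

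Replacing $\hat R$ by a member of $\mathcal G$ within $n^{-2}$ changes its squared error by at most $2\bar Mn^{-2}$, and changes $\Delta$ by at most $(2\bar M+2n)n^{-2}$. The first part of (9) therefore gives

$$
\|\hat R-R^*\|^2\le4\Delta(\hat R)+4t+(10\bar M+8)/n .
$$

By (1) and $J\ge0$, we have $\Delta(\hat R)\le\Delta(R_0)+\lambda J(R_0)$. The second part of (9) finishes the proof. ∎

### Proof of Theorem 2

Apply Theorem 1 with $m=\lceil N\rceil\le\min\{2N,n\}$. It gives a member of $\mathcal R^\Phi$ with squared error at most $C_0^2N/n$, which is below $r_n/30$ for large $n$.

Now let $R_0$ be any function as in the statement, and put $t=KL_{ui}r_n/16$. For large $n$ we have $W,\tilde W\le n$, so Lemma 1 gives a net with

$$
\log|\mathcal G|\le16s_1\kappa L_{ui}N(\log n)^2\le\gamma nt/2 .
$$

For large $n$, the failure probability in Lemma 2 is then at most

$$
2e^{-\gamma nt/2}+2ne^{-n^2/(2\tau^2)}\le3\exp\big(-\gamma N(\log n)^2/32\big).
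$$

Outside the failure event, again for large $n$,

$$
\|\hat R-R^*\|^2\le\frac25r_n+\frac{L_{ui}r_n}{\log n}+\frac12KL_{ui}r_n+\frac{10\bar M+8}n\le KL_{ui}r_n .
$$

This proves (3). If $\kappa\le\gamma/(512s_1)$, then $K=1$, and (4) follows as soon as $\gamma\log n\ge32C_1$. ∎
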